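# Beyond DUCT: Optimal Regret for Distributed Constraint Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of DUCT, a sampling algorithm for Distributed Constraint Optimization Problems (DCOPs), assumes a bound on the number of bad assignments. It leaves a wide gap between the upper and lower bounds on the regret. This paper closes the gap by computing the minimax regret exactly, for every horizon, problem size and choice of parameters. The regret has a floor, and we determine two ways of going below it. For normalized binary constraints over $d$ values, the minimax regret after $T$ samples is $2^{-(2/d+o(1))T}$, uniformly in the number of agents. For arbitrary distributed protocols with $C$ bits per edge and $N$ assignments, the best gain over the floor is of order $(C/N)^{1/3}$, up to a logarithmic factor. Sampling gains at most order $T/N$.

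## 1 Introduction

In a DCOP, agents choose values for their own variables so as to minimize a sum of constraints. Complete methods, such as ADOPT (Modi et al. 2005) and DPOP (Petcu and Faltings 2005), may need exponential communication. Sampling was proposed as an alternative in (Ottens, Dimitrakakis, and Faltings 2012), henceforth ODF, which introduced the algorithms RANDOM and DUCT. A Gibbs sampler with smaller memory followed in (Nguyen, Yeoh, and Lau 2013).

ODF assume that in every set of assignments, the fraction more than $\epsilon$ above the best is at most $\gamma\epsilon^{-\beta}$. They place the optimal expected regret after $T$ samples between

$$\Omega\big(\gamma^{1/(2\beta)+T/2}\big)\quad\text{and}\quad O\big(1/(\beta T)+\gamma^{1/(\beta+1)}\big),$$

and leave the gap open. They also state a logarithmic bound on the visits of DUCT to a suboptimal set. The journal version (Ottens, Dimitrakakis, and Faltings 2017) announces a rate of approximately $T^{-1}$. We compare with that version only at the level of this announced rate.

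This paper gives the exact answer. With $\theta=\gamma^{1/\beta}$ and $N$ assignments, the minimax regret $R(T)$ is an explicit sum, and for $2\le T<N$,

$$\theta\Big(1-\frac TN\Big)\le R(T)\le\Big(\theta+\frac{2}{\beta(N-1)}\Big)\Big(1-\frac TN\Big).\tag{1}$$

Thus $\gamma^{1/(\beta+1)}$ improves to $\gamma^{1/\beta}$, and $1/(\beta T)$ improves to a term exponentially small in the number of agents. We then show that bounded arity removes the floor $\theta$ and gives exponential decay. Finally, we give a distributed protocol that beats every sampling algorithm in the worst case when communication is scarce. Each result comes with a lower bound.

Related tail conditions appear in max $K$-armed bandits (David and Shimkin 2015), where they constrain reward distributions near their maxima. The communication needed for exact distributed inference is studied in (Langberg et al. 2019). Our tools come from covering arrays, linear sketches and information complexity, and are credited where they are used.

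Section 2 defines the problem and Section 3 the algorithms. Section 4 contains the proofs, Section 5 compares the bounds, and Section 6 concludes.

## 2 Distributed Constraint Optimization

**Definition 1.** *A DCOP consists of*

- *variables $x_1,\dots,x_n$, one per agent;*
- *finite domains, each with at least two values, whose product $\mathcal D$ has $N$ elements;*
- *real-valued constraints $f_1,\dots,f_m$, each a function of a set of variables called its scope.*

*The cost is $f=\sum_i f_i$. The domains and scopes form the structure of the problem.*

For nonempty $A\subseteq\mathcal D$ let $f^*(A)=\min_A f$. We write $\mathbf x^*$ for a global minimizer and $g=f-f^*(\mathcal D)$ for the gap.

## 3 Distributed Sampling

### Notation and Concepts

The agents are arranged in a *pseudo-tree*, a rooted tree in which every scope lies on one branch. The lowest agent in a scope *enforces* that constraint. The *separator* of an agent is the set of its ancestors that share a constraint with its subtree. A *context* is an assignment to the separator.

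We consider two classes of algorithms, both of which know the structure.

A *sampling algorithm* chooses $\mathbf x^1,\mathbf x^2,\dots$, possibly adaptively and at random, and observes every $f_i(\mathbf x^t)$. As in the analysis of ODF, one step evaluates one assignment. (Their implementation also lets leaves minimize over their own variable. The difference disappears if each leaf is given a dummy child with a single value.)

In a *$C$-bit protocol*, each agent is given the constraints it enforces. The agents have shared randomness and unlimited computation. They exchange at most $C$ bits in total across each tree edge and then set their variables.

### Sampling without Replacement: The SHUFFLE algorithm

RANDOM draws independent uniform assignments. SHUFFLE uses a shared uniformly random ordering of $\mathcal D$ and evaluates its $t$-th element at step $t$.

### Covering Arrays: The COVER algorithm

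An *entry* is a constraint together with an assignment to its scope. A list of samples *misses* the entry if no sample agrees with that assignment. Define the *deficiency* of a structure by

$$u(T)=\min_\pi\ \max_{\text{entries }e}\ \mathbb P_\pi(e\text{ is missed}),$$

where $\pi$ ranges over distributions on $\mathcal D^T$.

COVER draws $T-1$ samples from a distribution attaining $u(T-1)$. It completes each constraint to a table $\hat f_i$, filling the missed entries with the largest value observed for that constraint. Its last sample is a minimizer of $\hat f=\sum_i\hat f_i$, found by any complete solver.

### Pooled Samples: The SKETCH algorithm

SKETCH lets each message describe many assignments at once. It combines random-sign measurements (Charikar, Chen, and Farach-Colton 2002) with subsampling at all scales (Indyk and Woodruff 2005).

A bar denotes the average over $\mathcal D$. Let $\ell_k$ be the sum of the constraints enforced by agent $k$. Put $v_k=\ell_k-\bar\ell_k$ and $v=\sum_kv_k=f-\bar f$.

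**Algorithm 1: SKETCH**, with an integer parameter $1\le s\le N$ and $L=\lceil1664\,s\ln(4N)\rceil$.

1. For each power of two $q=1,2,4,\dots\le N$:
   - Use the shared randomness to draw independent uniform points $\mathbf z_1,\dots,\mathbf z_q$ and independent uniform signs $\xi_{lj}$, for $l\le L$ and $j\le q$.
   - For each $l$, agent $k$ rounds $\sum_j\xi_{lj}v_k(\mathbf z_j)$ to a multiple of $1/(nN)$. These numbers are summed up the tree, giving $y_l$.
   - The root announces as a *candidate* the $\mathbf z_j$ with the least $\hat v_j=\frac1L\sum_l\xi_{lj}y_l$.
2. Evaluate $v$ at each candidate by the same rounded summation, and adopt the best candidate.

### Normalization

Following ODF, we take $f\in[0,1]$. Hard constraints are not treated. The results on COVER also use

$$\textstyle\sum_i\omega_i\le1,\qquad \omega_i=\max f_i-\min f_i,\tag{2}$$

which the rescaling of ODF ensures for nonnegative costs. Sampling algorithms are not told the minima of the constraints.

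## 4 Theoretical Analysis

Fix $\beta>0$ and $\gamma\in(0,1]$, and let $\theta=\gamma^{1/\beta}$. The assumption of ODF is the following.

**Assumption 1.** *For all nonempty $A\subseteq\mathcal D$ and all $\epsilon\ge\theta$,*

$$|\{\mathbf x\in A: f(\mathbf x)>f^*(A)+\epsilon\}|\le|A|\,(\theta/\epsilon)^\beta.\tag{3}$$

A tree search only meets *subcubes*, the sets obtained by fixing some variables. We therefore also study a weaker condition.

**Assumption 2.** *Inequality (3) holds for all subcubes $A$, including $\mathcal D$, and all $\epsilon\ge\theta$.*

Both hold whenever $\max f-\min f\le\theta$.

**Definition 2.** *The regret of a sampling algorithm is $\rho(T)=\min_{t\le T}g(\mathbf x^t)$. The regret $\rho$ of a protocol is the gap of its final assignment. The minimax regret is the infimum, over algorithms, of the worst-case expected regret.*

We first describe all costs allowed by Assumption 1. Rank the assignments so that their gaps are $g_1\ge\dots\ge g_N=0$, and set

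$$b_k=\min\{1,\theta(1+1/k)^{1/\beta}\}\quad(k<N),\qquad b_N=0.$$

**Lemma 1.** *Assumption 1 holds if and only if $g_k\le b_k$ for all $k$. Moreover, $\theta\le b_k\le\theta+1/(\beta k)$ for $k<N$.*

*Proof.* Suppose the assumption holds and $\theta\le\epsilon<g_k$. Apply (3) to the $k$ worst assignments together with $\mathbf x^*$. This gives $k\le(k+1)(\theta/\epsilon)^\beta$, that is, $\epsilon\le\theta(1+1/k)^{1/\beta}$. Letting $\epsilon\uparrow g_k$ and using $g_k\le1$ gives $g_k\le b_k$. The case $g_k\le\theta$ is immediate.

Conversely, suppose the left side of (3) equals $k\ge1$. Then $|A|\ge k+1$ and $\epsilon<g_k\le b_k$. Hence $(\theta/\epsilon)^\beta>k/(k+1)\ge k/|A|$.

Finally, $0\le b_k-\theta\le b_k\ln(b_k/\theta)\le1/(\beta k)$. □

### Upper Bounds

For $1\le T<N$ define

$$R(T)=\binom NT^{-1}\sum_{k=T}^{N-1}\binom{k-1}{T-1}b_k.$$

**Theorem 1.** *Under Assumption 1, any $T$ distinct samples have regret at most $b_T$, and SHUFFLE has $\mathbb E\rho(T)\le R(T)$. For $T\ge2$, the bounds (1) hold, and RANDOM has*

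$$\mathbb E\rho(T)\le\theta(1-1/N)^T+2/(\beta N).$$

*Proof.* Let $K$ be the largest rank sampled, so that $\rho(T)=g_K\le b_K$. Distinct samples give $K\ge T$. For SHUFFLE, $\mathbb P(K=k)=\binom{k-1}{T-1}/\binom NT$, so $\mathbb Eb_K=R(T)$.

By Lemma 1,

$$\theta\,\mathbb P(K<N)\le\mathbb Eb_K\le\theta\,\mathbb P(K<N)+\frac1\beta\sum_{k<N}\frac{\mathbb P(K=k)}k.$$

For SHUFFLE, $\mathbb P(K<N)=1-T/N$. Since $\frac1k\binom{k-1}{T-1}\le\frac1{T-1}\binom{k-2}{T-2}$, the last sum is at most

$$\frac{\binom{N-2}{T-1}}{(T-1)\binom NT}=\frac{T}{T-1}\cdot\frac{1-T/N}{N-1}.$$

This proves (1). For RANDOM, $\mathbb P(K<N)=(1-1/N)^T$ and $\mathbb P(K=k)\le Tk^{T-1}/N^T$. The sum is then at most $T/((T-1)N)\le2/N$. □

The smaller floor survives under the weaker assumption.

**Theorem 2.** *If (3) holds for $A=\mathcal D$, then RANDOM has*

$$\mathbb E\rho(T)\le\theta+\int_\theta^1(\theta/\epsilon)^{\beta T}d\epsilon.$$

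*For $\beta T>1$ this is at most $\theta+\theta/(\beta T-1)$.*

*Proof.* As observed by ODF, $\mathbb P(\rho(T)>\epsilon)\le(\theta/\epsilon)^{\beta T}$ for $\epsilon\ge\theta$. Bound the probability by one for smaller $\epsilon$ and integrate. □

Small scopes remove the floor.

**Theorem 3.** *Under (2), COVER has $\mathbb E\rho(T)\le2u(T-1)$ for $T\ge2$. If all domains have $d$ values and all scopes have at most $r$ variables, then $u(T)\le(1-d^{-r})^T$. If $r=2$, then $u(T)\le2^{-(2/d-o(1))T}$ as $T\to\infty$, uniformly over structures.*

*Proof.* Let $\hat{\mathbf x}$ minimize $\hat f$. Then

$$g(\hat{\mathbf x})\le\sum_i(f_i-\hat f_i)(\hat{\mathbf x})+\sum_i(\hat f_i-f_i)(\mathbf x^*).$$

Fix a maximizing entry of each $f_i$. The $i$-th term of the first sum is at most $\omega_i$, and it is nonpositive unless that entry is missed. The $i$-th term of the second sum is at most $\omega_i$, and it is zero unless the entry used by $\mathbf x^*$ is missed. Each event has probability at most $u(T-1)$, which proves the first claim.

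Independent uniform samples give the second claim, as for the partial covering arrays of (Sarkar et al. 2016).

For the third we use the theorem of (Gargano, Körner, and Vaccaro 1993). For fixed $d$, it provides an array over $d$ symbols, with $T$ rows and $c=2^{(2/d-o(1))T}$ columns, in which any two columns exhibit all $d^2$ pairs. Let each agent independently pick a uniform column and play its $t$-th symbol at step $t$. An entry can be missed only if its scope consists of two agents that pick the same column. This has probability $1/c$. □

For arbitrary scopes, pooling gains a cube root.

**Theorem 4.** *SKETCH sends $O(s\log^3N)$ bits across each edge. Under Assumption 1,*

$$\mathbb E\rho\le\theta\Big(1-\frac1{512}\Big(\frac sN\Big)^{1/3}\Big)+\frac{2+2/\beta}{\sqrt N}.$$

*Proof.* Each total has rounding error at most $1/N$ and absolute value at most $N+1$. In units of $1/(nN)$, it can therefore be summed modulo $4nN^2+1$. As $n\le\log_2N$, this takes $O(\log N)$ bits. There are $O(L\log N)$ totals and announcements, which proves the first claim.

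Put $h=(\theta-g)_+$, $w=(g-\theta)_+$ and $\sigma^2=\overline{v^2}$. We may assume $\sigma>0$. By Lemma 1,

$$\bar w^2\le\overline{w^2}\le\frac1N\sum_{k\ge1}\frac1{(\beta k)^2}\le\frac2{\beta^2N}.$$

Let $G$ be the expected maximum of $h$ over the candidates. The candidate for $q=1$ is a uniform point $\mathbf z$, so $G\ge\bar h$. The best candidate has gap at most $\theta+w(\mathbf z)$ minus that maximum. The final comparison loses at most $2/N$. Hence

$$\mathbb E\rho\le\theta-G+\frac{\sqrt2}{\beta\sqrt N}+\frac2N.\tag{4}$$

Define $\alpha_0=512G+(8+2/\beta)/\sqrt N$, and note that $\bar h+\bar w\le\alpha_0$ and $\overline{w^2}\le\alpha_0^2$. By (4), it suffices to show that $\alpha_0\ge\theta(s/N)^{1/3}$. We will see that a small $G$ forces a small variance, and that a small variance makes $\mathbf x^*$ visible in a large pool.

*Step 1: a tail bound.* For $\alpha\ge\alpha_0$, let $S=\{\mathbf x:\alpha\le h(\mathbf x)<2\alpha\}$ and $\varphi=\varphi(\alpha)=|S|/N$. We claim that

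$$\varphi(\alpha)\le\frac{32G\sigma^2}{s\alpha^3}.\tag{5}$$

Assume $\varphi>0$ and let $Q=\min\{1/(2\varphi),\,s\alpha^2/\sigma^2\}\le N$. Suppose first that $Q\ge1$, and consider the round with $Q/2<q\le Q$.

Let $E_j$ be the event that $\mathbf z_j$ lies in $S$, no $\mathbf z_i$ with $i\ne j$ does, and $\sum_{i\ne j}v(\mathbf z_i)^2\le4q\sigma^2$. By independence, the union bound and Markov's inequality, $\mathbb P(E_j)\ge\varphi(1-\frac12-\frac14)$. These events are disjoint, so one of them occurs with probability at least $q\varphi/4$.

On $S$ we have $v=-h+\bar h-\bar w$, so $|v|\le3\alpha$. On $E_j$, therefore,

$$\textstyle\sum_iv(\mathbf z_i)^2\le4q\sigma^2+9\alpha^2\le13s\alpha^2.$$

Condition on such a pool. For any index $p$, apart from rounding,

$$\hat v_p-v(\mathbf z_p)=\frac1L\sum_l\sum_{i\ne p}\xi_{lp}\xi_{li}\,v(\mathbf z_i).$$

For fixed $p$, the products $\xi_{lp}\xi_{li}$ are independent uniform signs. By Hoeffding's inequality, this error exceeds $\alpha/8$ in absolute value with probability at most $2e^{-L/(1664s)}\le1/(2N)$. Rounding adds at most $1/N\le\alpha/8$.

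So with probability at least $1/2$, all $q$ estimates are accurate to within $\alpha/4$. The candidate then costs at most $f(\mathbf z_j)+\alpha/2$ and has $h\ge\alpha/2$. Thus $G\ge\alpha q\varphi/16\ge\alpha Q\varphi/32$.

If $Q<1$, the inequality $G\ge\alpha Q\varphi/32$ follows from $G\ge\bar h\ge\alpha\varphi$. In both cases

$$G\ge\frac\alpha{32}\min\Big\{\frac12,\frac{\varphi s\alpha^2}{\sigma^2}\Big\}.$$

Since $G<\alpha/64$, the minimum is the second term. This proves (5).

*Step 2: the variance.* Summing (5) over $\alpha=2^i\alpha_0$ gives

$$\overline{h^2}\le\alpha_0^2+\sum_{i\ge0}4(2^i\alpha_0)^2\varphi(2^i\alpha_0)\le\alpha_0^2+\frac{256G\sigma^2}{s\alpha_0}\le\alpha_0^2+\frac{\sigma^2}2.$$

Also $\sigma^2\le\overline{(g-\theta)^2}=\overline{h^2}+\overline{w^2}$. Together these give $\sigma^2\le4\alpha_0^2$.

*Step 3: the optimum.* If $\alpha_0>\theta$ we are done, because $s\le N$. Otherwise apply (5) with $\alpha=\theta$. Since $h(\mathbf x^*)=\theta$, we have $\varphi(\theta)\ge1/N$. Hence

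$$s\theta^3/N\le32G\sigma^2\le128G\alpha_0^2\le\alpha_0^3.\qquad□$$

### Suboptimal Sets

Theorem 2 of ODF states that, out of $\tau$ samples, $O(\Delta^{-2}\ln\tau)$ plus a constant fall in a set that is suboptimal by $\Delta$. The true behavior changes at $\Delta=\theta$.

**Theorem 5.** *(a) Under Assumption 1, let $A_1,A_2$ be disjoint with $f^*(A_1)=f^*(A_2)+\Delta$ and $\Delta>\theta$. Then any algorithm samples at most $\gamma/(\Delta^\beta-\gamma)$ distinct assignments of $A_1$.*

*(b) Let $0<\Delta\le\theta$ and $\tau\le N/2$, and split $\mathcal D$ into two equal halves. For every sampling algorithm there is an instance satisfying Assumption 1 in which one half is suboptimal by $\Delta$ and receives, in expectation, at least $\tau/4$ of the first $\tau$ samples.*

*Proof.* (a) With $k=|A_1|$, Lemma 1 gives $\Delta\le g_k\le\theta(1+1/k)^{1/\beta}$. Solve for $k$.

(b) Take a single constraint equal to $0$ at a uniformly random $\mathbf x^*$ and to $\Delta$ elsewhere. Fix the coins of the algorithm, and let $\mathbf z^1,\dots,\mathbf z^\tau$ be its samples on the constant function $\Delta$.

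Step $t$ falls in the suboptimal half whenever $\mathbf x^*$ lies in the half opposite to $\mathbf z^t$ and differs from $\mathbf z^1,\dots,\mathbf z^{t-1}$. This has probability at least $\frac12-\frac{t-1}N$. These probabilities sum to at least $\tau/4$. Average over the coins and fix a worst $\mathbf x^*$. □

Above the threshold, the logarithm is unnecessary once repeats are avoided. At or below it, no sampling algorithm satisfies the logarithmic bound with constants independent of $N$. The statement in ODF therefore needs a further hypothesis.

### Lower Bounds

We now match Theorems 1 to 4 in turn. The first two bounds use a single constraint on all variables.

**Theorem 6.** *For $1\le T<N$, every sampling algorithm has $\mathbb E\rho(T)\ge R(T)$ on some instance satisfying Assumption 1. Every deterministic one has $\rho(T)\ge b_T$ on some such instance.*

*Proof.* By Lemma 1, any placement of the costs $b_1,\dots,b_N$ on $\mathcal D$ satisfies the assumption. As in ODF, place them by a uniformly random bijection.

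We may assume that the samples are distinct, since repeats can be skipped and new samples appended. Given the past, the rank of a new sample is uniform among the unused ranks. The expected regret is therefore that of SHUFFLE, namely $R(T)$.

Against a deterministic algorithm, answer the $t$-th distinct query with $b_t$ and place the remaining costs afterwards. □

**Theorem 7.** *Fix $T$ and a common domain size $d$, and let $\epsilon_1=\min\{1,2\theta\}$. As $n\to\infty$, the minimax regret of sampling under Assumption 2 is at least*

$$\theta+\int_\theta^{\epsilon_1}(\theta/\epsilon)^{\beta T}d\epsilon-o(1).$$

*Proof.* Fix $\eta\in(0,1)$. Let $Y(\mathbf x)\in[\theta,\epsilon_1]$ be independent, with $\mathbb P(Y>\epsilon)=(1-\eta)(\theta/\epsilon)^\beta$ for $\theta\le\epsilon<\epsilon_1$. Draw $\mathbf x^*$ uniformly and independently, and let $B$ be the Hamming ball of radius $\sqrt n$ around it. Set $f(\mathbf x^*)=0$, set $f=\theta$ on the rest of $B$, and set $f=Y$ elsewhere.

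On a subcube that avoids $\mathbf x^*$, the range of $f$ is at most $\theta$, so (3) holds. The same is true of a subcube through $\mathbf x^*$ with at most $\sqrt n$ free variables.

There remain at most $2^n$ subcubes, each containing $\mathbf x^*$ and at least $2^{\sqrt n}$ points. The empirical tail of $k$ independent copies of $Y$ is uniformly within $\delta$ of the true tail, except with probability $2e^{-2k\delta^2}$ (Massart 1990). Take $\delta=\eta2^{-\beta}$, which is at most $\eta(\theta/\epsilon)^\beta$ for $\epsilon<\epsilon_1$. Since $f\le Y\le\epsilon_1$, a union bound shows that Assumption 2 holds with probability $1-o(1)$.

Run any algorithm on $Y$. Its samples are independent of $\mathbf x^*$, so they avoid $B$ with probability at least $1-T|B|/N=1-o(1)$. In that case its run on $f$ is identical. The least value it sees on $Y$ stochastically dominates the minimum of $T$ independent copies of $Y$, which has mean

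$$\theta+(1-\eta)^T\int_\theta^{\epsilon_1}(\theta/\epsilon)^{\beta T}d\epsilon.$$

The regret is at most one, so the exceptional events cost $o(1)$. Finally let $\eta\to0$. □

**Theorem 8.** *For every structure, every sampling algorithm has $\mathbb E\rho(T)\ge\theta\,u(T)$ on some instance satisfying (2) and Assumption 1. If the scopes are all pairs of $n\ge2^{2T/d+1}$ variables with $d$ values each, then $u(T)\ge2^{-2T/d}/(2d^2)$.*

*Proof.* Run the algorithm with every constraint equal to $\theta/m$. By the definition of $u$, some entry is missed with probability at least $u(T)$. Lower that entry by $\theta$. The new cost takes the values $0$ and $\theta$ and satisfies both conditions. With probability at least $u(T)$, the run is unchanged and the regret is $\theta$.

For the second claim we combine a set-pair argument, as in (Poljak and Tuza 1989), with Turán's theorem. Fix any $T$ samples. Let $I_i$ and $I_i'$ be the sets of steps at which $x_i$ takes its rarest and second rarest value, so that $|I_i|+|I_i'|\le\lfloor2T/d\rfloor$. Join $i$ and $j$ if no entry of their constraint is missed. In that case $I_i\cap I_j'\ne\emptyset$.

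Put $c=2^{\lfloor2T/d\rfloor}$, and let $Z$ be a uniformly random set of steps. The event that $Z$ contains $I_i$ and avoids $I_i'$ has probability at least $1/c$. For joined variables these events are disjoint, so every clique has at most $c$ vertices.

By Turán's theorem, at most $(1-1/c)n^2/2$ pairs are joined. At least $n^2/(2c)-n/2\ge n^2/(4c)$ pairs therefore have a missed entry. There are at most $d^2n^2/2$ entries, so every list misses a fraction at least $1/(2cd^2)$ of them. Average over $\pi$. □

The last bound applies to every protocol, whatever its messages contain. It adapts the $\ell_\infty$ argument of (Bar-Yossef et al. 2004) to search with a small success probability.

Let $H$ be the Hellinger metric, $H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$. We use two facts from that paper.

- **(F1)** If a uniform bit selects between the laws $P$ and $P'$, its mutual information with the outcome is at least $H^2(P,P')$ bits.
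- **(F2)** If $P_{a,b}$ is the law of the transcript of a private-coin two-party protocol on inputs $(a,b)$, then
$$H^2(P_{a,b},P_{a',b})+H^2(P_{a,b'},P_{a',b'})\le2H^2(P_{a,b},P_{a',b'}).$$

**Theorem 9.** *Suppose agent $k$ has $M\ge2$ contexts, and that $k$ and its parent each enforce a constraint whose scope contains the separator of $k$. Put $C'=C+\lceil\log_2M\rceil$. Every $C$-bit protocol has, on some instance satisfying Assumption 1,*

$$\mathbb E\rho\ge\theta\big(1-7(C'/M)^{1/3}\big).$$

*Proof.* Let $\zeta=(80C'/M)^{1/3}$. If $\zeta>1$ the bound is negative, so assume $\zeta\le1$ and put $\kappa=\lfloor1/\zeta\rfloor$.

In context $j$, let the two constraints cost $\theta U_j/(\kappa+1)$ at the parent and $\theta(\kappa-V_j)/(\kappa+1)$ at agent $k$. All other constraints are zero. Bob simulates the subtree of $k$, and Alice simulates the other agents. Alice appends the final context $J$ to the transcript $\Pi$, which then has at most $C'$ bits.

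Consider the path $(0,0),(1,0),(1,1),(2,1),\dots,(\kappa,\kappa)$, which has $2\kappa$ edges. In the *null distribution*, independently for each $j$, we pick a uniform edge $\Gamma_j$ and let $(U_j,V_j)$ be a uniform endpoint of it. In the *planted distribution*, we then reset one uniformly chosen context to $(0,\kappa)$.

The planted context costs $0$, and every other context costs $\theta\kappa/(\kappa+1)$ or $\theta$. So Assumption 1 holds. If $p$ is the probability that $J$ is the planted context, then

$$\mathbb E\rho\ge\theta\Big(1-\frac1{\kappa+1}-p\Big).\tag{6}$$

Let $W$ be the shared randomness. Under the null distribution the pairs are independent given $(\Gamma,W)$, so

$$C'\ge I(U,V;\Pi\mid\Gamma,W)\ge\sum_jI(U_j,V_j;\Pi\mid\Gamma,W).$$

Fix $j$, and condition on $W$ and on all $\Gamma_i$ with $i\ne j$. Along an edge only one of $U_i,V_i$ varies, so the players can generate these other coordinates privately. This defines a private-coin protocol with input $(U_j,V_j)$ and transcript laws $P_{a,b}$.

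Apply (F1), then the Cauchy–Schwarz and triangle inequalities, and then (F2). Under our conditioning, the $j$-th information term is at least

$$\frac1{2\kappa}\sum_{\text{edges }\{e,e'\}}H^2(P_e,P_{e'})\ge\frac{H^2(P_{0,0},P_{\kappa,\kappa})}{4\kappa^2}\ge\frac{H^2(P_{0,\kappa},P_{\kappa,\kappa})}{8\kappa^2}.$$

Let $p_j$ and $p_j'$ be the probabilities of $J=j$ under $P_{0,\kappa}$ and $P_{\kappa,\kappa}$. Since $(\sqrt{p_j}-\sqrt{p_j'})^2\le2H^2(P_{0,\kappa},P_{\kappa,\kappa})$, we have

$$p_j\le2p_j'+4H^2(P_{0,\kappa},P_{\kappa,\kappa}).$$

Under the null distribution, $(U_j,V_j)=(\kappa,\kappa)$ with probability $1/(4\kappa)$. Hence $\mathbb Ep_j'\le4\kappa\,\mathbb P(J=j)$. Averaging over the conditioning and summing over $j$ gives

$$Mp=\sum_j\mathbb Ep_j\le8\kappa+32\kappa^2C'\le40\kappa^2C'.$$

Thus $p\le\zeta/2$, and also $1/(\kappa+1)\le\zeta$. Substitute in (6) and use $\frac32\cdot80^{1/3}<7$. □

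## 5 Evaluation of the Bounds

Combining the upper and lower bounds gives the following.

**Corollary 1.** *Fix $\beta$ and $\gamma$. In items 2 to 4, fix also a common domain size $d$. Take the worst case over all structures of the stated kind.*

1. *Under Assumption 1, for $1\le T<N$, the minimax regret of sampling is exactly $R(T)$. For deterministic algorithms it is exactly $b_T$.*
2. *Under Assumption 2, with $\gamma<1$ and any number of agents, it is $\theta+(1+o(1))\,\theta/(\beta T)$ as $T\to\infty$.*
3. *For binary constraints satisfying (2) and Assumption 1, with any number of agents, it is $2^{-(2/d+o(1))T}$.*
4. *There is an absolute constant $c_0$ such that, for large $N$ and $c_0\log^3N\le C\le N$, the minimax regret $R_C$ of $C$-bit protocols under Assumption 1 satisfies*
$$\Omega\big((C/N)^{1/3}/\log N\big)\le\theta-R_C\le O\big((C/N)^{1/3}\big).$$

*Proof.* Pair Theorems 1, 2, 3 and 4 with Theorems 6, 7, 8 and 9 respectively. For item 4, take $s=\Theta(C/\log^3N)$ in the upper bound. In the lower bound, take the last agent of a chain with full scopes, for which $M=N/d$. □

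As an illustration, let $\beta=1$, $\gamma=0.01$, $N=2^{30}$ and $T=100$. The expressions in the lower and upper bounds of ODF evaluate to $10^{-101}$ and $0.11$. By (1), the true value is within $10^{-8}$ of $0.01$.

To go a fraction $\eta$ below the floor, sampling needs at least $\eta N$ steps. For $N^{-1/3}\le\eta\le10^{-3}$ and large $N$, SKETCH needs only $O(\eta^3N\log^3N)$ bits per edge. Any constant fraction still requires $\Omega(M)$ bits across a separator as in Theorem 9. Up to the word size, this is what DPOP sends to solve the problem exactly.

## 6 Conclusions

We determined the minimax regret under the assumption used to analyze DUCT. The floor is $\gamma^{1/\beta}$, and the $1/T$ term is needed under the subcube version of the assumption but not under the original one. Bounded arity gives exponential decay, with exact exponent $2/d$ for binary constraints. General protocols obey a cube-root law.

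These results count samples and bits, not running time. COVER calls a complete solver once, and SKETCH may perform local computation exponential in $n$. We have not evaluated either experimentally. The exact exponent for arity three and above, and the logarithmic factor in the cube-root law, remain open.
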